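# Optimal Polynomial-Time Rates for Connection Probabilities in Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate the connection probabilities of a network with $n$ nodes and $K$ layers, generated by a piecewise Lipschitz multi-layer graphon with latent node and layer positions. The loss is the mean squared error of the worst layer. Guo, Li, Wang and Zhou (2026) obtained the rate $\log n/n+\log K/K$ under a separation condition and given a warm start. We remove both requirements and improve the rate. Up to a factor $\sqrt{\log n}$, our polynomial-time estimator has error $n^{-2/3}$ for $K\le n^{1/3}$, $(nK)^{-1/2}$ for $n^{1/3}\le K\le n$, and $(n^2K)^{-1/3}$ for $n\le K\le n^2$. We prove a matching lower bound for low-degree polynomial estimators, which is the sense in which these rates are optimal. We also show that the minimax rate is $\min\{n^{-1},(n^2K)^{-2/5}\}+n^{-2}$, up to logarithmic factors.

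*Key words and phrases:* Connection probability, graphon estimation, low-degree polynomials, minimax rate, multi-layer networks.

## 1. Introduction

A multi-layer network records several relations among the same nodes. When some layers resemble each other, pooling them should improve the estimate of each. The multi-layer graphon model (Chandna and Maugis, 2020; He et al., 2026) describes this situation by giving nodes $i$ and $j$ the connection probability $f(\xi_i,\xi_j,\eta_k)$ in layer $k$. The layer positions $\eta_k$ are unobserved, so the data must also tell us which layers to pool.

For one Lipschitz layer, the minimax mean squared error is of order $\log n/n$ (Gao, Lu and Zhou, 2015). In polynomial time, neighborhood smoothing attains $(\log n/n)^{1/2}$ (Zhang, Levina and Zhu, 2017), and singular value thresholding attains $n^{-2/3}$ (Chatterjee, 2015; Xu, 2018). For $K$ layers, He et al. (2026) obtain $(\log n/(nK))^{1/3}+(\log n/n)^{1/2}$ when $K\lesssim n^2\log n$, and nearly $n^{-1}$ for larger $K$.

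The closest work is Guo et al. (2026). Their iterative smoother, MICE, has error of order

$$
\frac{\log n}{n}+\frac{\log K}{K}+\Big(\frac{2\log n+\log K}{nK\log n\log K}\Big)^{1/2} \tag{1.1}
$$

in every layer. Their Theorem 3 assumes a consistent initial estimator. It also assumes an entrywise gap, larger than the initial error, between the connection probabilities of non-neighbors. Smoothness does not provide such a gap. For example, the gap is zero if one node connects to all others with the same probability in all layers.

Related settings have been studied as well. Pensky (2019) and Lee, Li and Rothman (2026) treat layers with an observed time order, and Song and Olhede (2026) analyze multi-layer histograms with oracle node labels. For Lipschitz $n\times n\times n$ tensors, least squares attains $n^{-6/5}$ on average over all entries (Balasubramanian, 2021). Lee and Wang (2023) find a statistical–computational gap for analytic latent variable tensors, again in average loss.

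This paper makes three contributions. Put

$$
\psi(n,K)=\begin{cases}n^{-2/3},&K\le n^{1/3},\\ (nK)^{-1/2},&n^{1/3}\le K\le n,\\ (n^2K)^{-1/3},&K\ge n,\end{cases}
\qquad
\phi(n,K)=\min\{n^{-1},(n^2K)^{-2/5}\}+n^{-2}.
$$

- First, we give a polynomial-time estimator with error $O(\psi\sqrt{\log n})$ in every layer, for all $K\le n^2$. It needs no separation condition and no warm start. It improves (1.1) by a power of $n$ when $K=n^\beta$ with $\beta\neq1$, and by a factor $\log n$ when $K=n$.
- Second, we show that polynomial estimators of degree $D$ cannot beat the order $\psi/D^5$, even when the graphon is known.
- Third, we show that $\phi$ is the minimax rate, up to logarithmic factors.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Methodology

### 2.1 Notation and model

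Let $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_K$ be independent and uniform on $[0,1]$. Let $f:[0,1]^3\to[0,1]$ be symmetric in its first two arguments. Set $P^k_{ij}=f(\xi_i,\xi_j,\eta_k)$ for $i\ne j$. There are no self-loops, so $P^k_{ii}=0$. Given the latent positions, the entries $A^k_{ij}$ with $i<j$ and $k\in[K]$ are independent $\mathrm{Bernoulli}(P^k_{ij})$ variables. Each $A^k$ is symmetric with zero diagonal, and $E^k=A^k-P^k$.

For $n\times n$ matrices, write $\langle M,M'\rangle=n^{-2}\operatorname{tr}(M^\top M')$ and $|M|^2=\langle M,M\rangle$. The *distance* between layers $k$ and $l$ is $|P^k-P^l|$. The loss is

$$
\ell(\widehat P)=\max_{k\in[K]}|\widehat P^k-P^k|^2=\max_{k\in[K]}\frac{\|\widehat P^k-P^k\|_F^2}{n^2}.
$$

For $w\in\mathbb R^K$, let $A_w=\sum_l w_lA^l$, and define $P_w$ and $E_w$ likewise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\#$ denotes cardinality.

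In all upper bounds, $n$ is large and $K\le n^b$ for an arbitrary fixed $b$. A bound holds *with high probability* if, for every fixed $a$, it holds with probability at least $1-n^{-a}$. Constants in $\lesssim$ may depend on $a$, $b$ and the Lipschitz constant.

### 2.2 Pooling layers and thresholding

For each target layer $k$ we choose weights $w$ and form $A_w$. We keep the eigencomponents of $A_w$ whose eigenvalues exceed

$$
\lambda_w=C_0(\sqrt n\,\|w\|+1)
$$

in absolute value. We then clip the entries to $[0,1]$ and set the diagonal to zero. Call the result $\mathcal T(w)$. Here $C_0$, and $C_1$ below, are sufficiently large absolute constants. There are two ways to choose the weights.

**Pruning weights.** Fix $m\ge2$ and start from the complete graph on the layers. Let $\mathcal S^k$ be the current set of neighbors of $k$. Give each edge $\{k,l\}$ the score

$$
\max\big\{\langle A^k-A^l,\;A^{k'}-A^{l'}\rangle:\ k'\in\mathcal S^k\setminus\{l\},\ l'\in\mathcal S^l\setminus\{k\}\big\}.
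$$

Select an edge of largest score. If one of its endpoints has degree $m$, stop. Otherwise delete the edge, recompute the scores and repeat. The weights for layer $k$ are uniform on any $m$ of its final neighbors.

Replacing a layer by a nearby one avoids the bias of $\langle A^k,A^k\rangle$, an idea due to Zhang, Levina and Zhu (2017). Repeated refinement of the neighborhoods is in the spirit of Qin, Yu and Li (2021) and Guo et al. (2026). Drawing the replacements from the current neighborhoods makes the approximation error quadratic, rather than linear, in the neighborhood radius (Lemma 3).

**Regression weights.** When $K\ge n$, comparisons between individual layers are too noisy, and we regress the target on all the other layers. Put

$$
\theta=n^{-1}K^{-1/2}+n^{-2},\qquad \tau=C_1K\theta .
$$

Run the pruning procedure on $[K]\setminus\{k\}$ with $m=2$. Define a matrix $\widetilde G$ on this index set by

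$$
\widetilde G_{ll'}=\langle A^l,A^{l'}\rangle\quad(l\ne l'),\qquad
\widetilde G_{ll}=\widetilde G_{ll_1}+\widetilde G_{ll_2}-\widetilde G_{l_1l_2},
$$

where $l_1,l_2$ are distinct final neighbors of $l$. Let $V$ be the span of the eigenvectors of $\widetilde G$ with eigenvalues above $2\tau$. The weight vector is the unique $\widehat w\in V$ such that

$$
u^\top\widetilde G\,\widehat w=\langle A_u,A^k\rangle\qquad\text{for all }u\in V. \tag{2.1}
$$

This is principal component regression with noisy covariates, as in Agarwal et al. (2021). The two-neighbor correction of the diagonal follows Bunea et al. (2020).

> **Algorithm 1.** For each $k$, return $\widehat P^k=\mathcal T(w)$, where $w$ is chosen as follows.
>
> 1. If $K<n^{1/3}\log n$, use the $k$th coordinate vector.
> 2. If $n^{1/3}\log n\le K<n$, use the pruning weights with $m=\lfloor\min\{K^{3/4}n^{-1/4},K^{1/2}\}\rfloor$.
> 3. If $K\ge n$, use the regression weights.

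Once the inner products are known, pruning makes at most $K^2$ deletions, each costing $O(K^4)$ operations. The other steps are standard linear algebra, so the running time is polynomial. The tuning depends only on $n$ and $K$.

## 3. Theoretical Properties

**Assumption 1.** There are partitions $\{I_r\}_{r\le R}$ and $\{J_t\}_{t\le T}$ of $[0,1]$ into intervals such that, on each cell $I_r\times I_s\times J_t$, the function $f$ is $L$-Lipschitz in each argument. Here $L\ge1$ is a constant. Every $J_t$ has length at least $\delta$.

**Assumption 2.** $R\le n^{1/2}$ and $\delta\ge4K^{-1/2}$.

For large $n$ and $K$, these follow from Assumptions 1 and 2 of Guo et al. (2026). Our first result improves their theorem in this generality.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $K\ge n^{1/3}\log n$. Use the pruning weights, with $m$ as in Algorithm 1. Then, with high probability,*

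$$
\ell(\widehat P)\lesssim \frac1{\sqrt{nK}}+\frac{R}{(nK)^{3/4}}+\frac{\sqrt{\log n}}{n}+\Big(\frac{\log n}{K}\Big)^2 . \tag{3.1}
$$

*For every $K$, under Assumption 1 alone, the coordinate weights give $\ell(\widehat P)\lesssim n^{-2/3}+R/n$ with high probability.*

Since $R\le\sqrt n$, the right side of (3.1) is $O(\sqrt{\log n}/n+1/K)$. For $2\le K<n^{1/3}\log n$, the second bound is $O(n^{-1/2})$, whereas $\log K/K\gtrsim n^{-1/3}$. In both cases the error is of smaller order than (1.1).

The term $\sqrt{\log n}/n$ is the noise in one comparison of two layers. Regression goes below it.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $K\ge n$. With the regression weights, with high probability,*

$$
\ell(\widehat P)\lesssim (n^2K)^{-1/3}+n^{-4/3}+\frac1\delta\Big(\frac1{n\sqrt K}+\frac1{n^2}\Big).
$$

Now fix $L$, $R$ and $\delta$, and let $\mathcal F$ be the class of graphons satisfying Assumption 1. In statements about $\mathcal F$, constants may depend on these three parameters. The main result is the following.

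**Theorem 3.** *For every $f\in\mathcal F$ and $1\le K\le n^2$, Algorithm 1 satisfies, with high probability,*

$$
\ell(\widehat P)\lesssim\psi(n,K)\sqrt{\log n}.
$$

*The factor $\sqrt{\log n}$ can be omitted unless $n^{1/3}<K<n^{1/3}\log^{4/3}n$ or $n/\log n<K<n$. For $K>n^2$, the error is $O(n^{-4/3})$.*

In particular, the single-layer minimax rate $\log n/n$ is not a barrier in the multi-layer model, even for efficient estimators.

We assess optimality in the low-degree framework of Schramm and Wein (2022), which Luo and Gao (2024) applied to single-layer graphons. An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the entries of $A^1,\dots,A^K$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $K\ge1$ and $D\ge1$, there is a graphon $f$, $1$-Lipschitz in each argument on $[0,1]^3$, such that every estimator of degree $D$ satisfies*

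$$
\mathbb E\,\ell(\widehat P)\ge c\,\psi(n,K)/D^5 .
$$

*The coefficients of the estimator may depend on $f$.*

For polylogarithmic $D$ and $K\le n^2$, Theorems 3 and 4 match up to logarithmic factors. Such a bound is standard evidence of computational hardness. It is not a lower bound for all polynomial-time algorithms, and Algorithm 1 is not itself a polynomial.

The last theorem shows that the obstacle is not a lack of information.

**Theorem 5.** *With the infimum taken over all estimators,*

$$
\phi(n,K)\lesssim\inf_{\widehat P}\sup_{f\in\mathcal F}\mathbb E\,\ell(\widehat P)\lesssim\phi(n,K)\log^4n .
$$

For every $K\le n^2$ we have $\psi/\phi\gtrsim n^{1/5}$. The table compares the rates at three values of $K$.

| $K$ | Guo et al., under separation | Algorithm 1 | Minimax, up to logarithms |
|---|---|---|---|
| $n^{1/2}$ | $n^{-1/2}\log n$ | $n^{-3/4}$ | $n^{-1}$ |
| $n$ | $n^{-1}\log n$ | $n^{-1}$ | $n^{-6/5}$ |
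| $n^2$ | $n^{-1}\log n$ | $n^{-4/3}$ | $n^{-8/5}$ |

## 4. Conclusion

Piecewise smoothness alone suffices to estimate every layer faster than the rate (1.1). For $K\le n^2$, pooling followed by thresholding meets the low-degree lower bound up to logarithmic factors, and the minimax rate is smaller by a power of $n$.

For $K>n^2$, our polynomial-time bound stays at $n^{-4/3}$ and no longer matches the lower bounds, so the best efficient rate in that range remains open. We have also not treated sparse networks, optimized the running time or studied numerical performance.

## Supplementary Materials

Concentration inequalities for the edges are applied conditionally on the latent positions. Since $K\le n^b$, we may take union bounds over layers and pairs of layers.

### S1. Auxiliary lemmas

Hoeffding's inequality gives, for fixed matrices $M_1,\dots,M_K$ and $x>0$,

$$
\mathbb P\Big\{\Big|\sum_l\langle E^l,M_l\rangle\Big|>\frac{\sqrt x}{n}\Big(\sum_l|M_l|^2\Big)^{1/2}\Big\}\le2e^{-x}. \tag{S.1}
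$$

Applied to the independent products $A^k_{ij}A^l_{ij}$, $i<j$, it also gives, with high probability,

$$
\max_{k\ne l}\big|\langle A^k,A^l\rangle-\langle P^k,P^l\rangle\big|\le\zeta:=C\sqrt{\log n}/n . \tag{S.2}
$$

The first lemma is uniform in the weights, which may therefore depend on the data. Its proof uses the rank-penalization argument of Bunea, She and Wegkamp (2011).

**Lemma 1.** *Under Assumption 1, the following holds with probability at least $1-e^{-n}$. For all $k,s\in[K]$ and all $w$ with at most $s$ nonzero entries,*

$$
|\mathcal T(w)-P^k|^2\lesssim|P_w-P^k|^2+\nu^{2/3}+R\nu+\|w\|^2\chi_s/n^2,
$$

*where $\nu=\|w\|^2/n+n^{-2}$ and $\chi_s=s\log(eK/s)\le K$.*

*Proof.* We first show that, for an absolute constant $C$, all such $w$, and all $W$ of rank at most $q$,

$$
|\operatorname{tr}(E_wW)|\le C\|w\|\,\|W\|_F\sqrt{qn+\chi_s}. \tag{S.3}
$$

Normalize so that $\|w\|=\|W\|_F=1$. For a fixed pair, (S.1) bounds the left side by $\sqrt x$ with probability at least $1-2e^{-x}$. The matrices have a $1/8$-net of size at most $72^{(2n+1)q}$ (Candès and Plan, 2011, Lemma 3.1). The vectors have a support-preserving $1/8$-net of size at most $\binom Ks17^s$. A matrix of rank at most $2q$ is a sum of two orthogonal matrices of rank at most $q$, where orthogonality refers to the trace inner product. Hence the supremum exceeds the maximum over the nets by at most $(1+\sqrt2)/8$ times the supremum. A union bound over the nets, $q$ and $s$ proves (S.3).

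Let $F$ be $P^k$ with the values $f(\xi_i,\xi_i,\eta_k)$ placed on the diagonal. Refine $\{I_r\}$ by a grid of mesh $1/p$, where $p\ge1$ is an integer. This gives a block matrix $B$ of rank at most $R+p$ with $|B-F|\le2L/p$. Write

$$
A_w-B=U+Z,\qquad U=(P_w-P^k)+(F-B),\qquad Z=E_w+(P^k-F).
$$

The thresholded matrix $M$, before clipping, minimizes $\|A_w-M\|_F^2+\lambda_w^2\operatorname{rank}M$. Thus $W=M-B$ satisfies

$$
\|W\|_F^2\le2\operatorname{tr}\{(U+Z)W\}+\lambda_w^2(\operatorname{rank}B-\operatorname{rank}M).
$$

Put $q=\operatorname{rank}M+\operatorname{rank}B$. Since $\|P^k-F\|\le1$, we have $|\operatorname{tr}\{(P^k-F)W\}|\le\sqrt q\|W\|_F$. Together with (S.3), this yields

$$
2\operatorname{tr}\{(U+Z)W\}\le\tfrac12\|W\|_F^2+4\|U\|_F^2+8C^2\|w\|^2(qn+\chi_s)+8q .
$$

If $C_0$ is large, the terms proportional to $q$ sum to at most $\lambda_w^2q$. Therefore

$$
|M-F|^2\lesssim|P_w-P^k|^2+p^{-2}+(R+p)\nu+\|w\|^2\chi_s/n^2 .
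$$

Take $p=\lceil\nu^{-1/3}\rceil$ and note that $|\mathcal T(w)-P^k|\le|M-F|$. ∎

**Lemma 2.** *Under Assumption 1, let $C\log n/K\le\Delta\le\delta$ with $C$ large. With high probability, every layer has at least $K\Delta/4$ other layers within distance $L\Delta$.*

*Proof.* The points that lie within $\Delta$ of $\eta_k$ and in the same interval $J_t$ form a set of length at least $\Delta$. Given $\eta_k$, the number of other positions in this set is binomial with mean at least $K\Delta/2$. It falls below $K\Delta/4$ with probability at most $e^{-K\Delta/16}$. ∎

**Lemma 3.** *Suppose (S.2) holds. Run the pruning procedure on a set of layers, each of which has at least $m\ge2$ others in the set within distance $h$. Then every final edge $\{k,l\}$ satisfies $|P^k-P^l|^2\le18h^2+16\zeta$.*

*Proof.* Call a pair *short* if its distance is at most $h$. A short edge is selected at some step. Indeed, if none is selected before the last step, all short edges are still present at that step. The endpoint of degree $m$ then has only short edges, so the last selected edge is short.

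Consider the first step at which a short edge is selected. All short edges are present. Let $\rho$ be the largest length of a present edge. Every inner product in a score involves two distinct layers, so (S.2) applies. By the Cauchy–Schwarz inequality, the selected edge has score at most $h(h+2\rho)+4\zeta$.

Now let $\{k,l\}$ have length $\rho$. Since $m\ge2$, there are short edges $\{k,k'\}$ and $\{l,l'\}$ with $k'\ne l$ and $l'\ne k$. The score of $\{k,l\}$ is therefore at least $\rho^2-2h\rho-4\zeta$.

Comparing the two scores gives $\rho^2\le4h\rho+h^2+8\zeta$, and so $\rho^2\le18h^2+16\zeta$. Later steps only delete edges. ∎

### S2. Proofs of Theorems 1–3

**Proof of Theorem 1.** Take $\Delta=\max\{4m,C\log n\}/K$. For large $n$, we have $m\ge2$ and $\Delta\le4K^{-1/2}\le\delta$. Lemmas 2 and 3 and convexity give

$$
|P_w-P^k|^2\lesssim\Delta^2+\zeta\lesssim(nK)^{-1/2}+(\log n/K)^2+\sqrt{\log n}/n .
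$$

Apply Lemma 1 with $s=m$ and $\|w\|^2=1/m$. Its last term is $O(\log n/n^2)$. If $K\le n$, then $\nu\lesssim(nK)^{-3/4}$. If $K\ge n$, then $\nu\lesssim n^{-3/2}$, so $\nu^{2/3}+R\nu\lesssim1/n$. This proves (3.1).

For the coordinate weights, apply Lemma 1 with $s=1$, $P_w=P^k$ and $\nu\le2/n$. ∎

**Proof of Theorem 2.** Fix $k$. Vectors in this proof are indexed by $[K]\setminus\{k\}$. Put

$$
\Delta=\min\{\theta^{1/3},\delta\},\qquad \mathcal E=\Delta^2+\theta/\Delta\asymp\theta^{2/3}+\theta/\delta .
$$

We must bound the error by a multiple of $\mathcal E$. Since $K\ge n$, we have $\theta^{2/3}\ge\max\{K^{-1},n^{-4/3}\}$ and $\Delta\ge K^{-1/2}$.

*Step 1: the Gram matrix.* Let $N$ have zero diagonal and off-diagonal entries $\langle E^l,E^{l'}\rangle$. For a unit vector $v$,

$$
v^\top Nv=\frac2{n^2}\sum_{i<j}\Big\{\Big(\sum_lv_lE^l_{ij}\Big)^2-\sum_lv_l^2(E^l_{ij})^2\Big\}.
$$

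The summands are independent and centered, and their subexponential norms are bounded by an absolute constant. Bernstein's inequality and a $1/4$-net give $\|N\|\le C(\sqrt K/n+K/n^2)$ with probability at least $1-e^{-K}$.

Let $\Pi$ be the orthogonal projection onto the span of $P^1,\dots,P^K$. Apply (S.1) on nets of the unit spheres of this span and of $\mathbb R^{K-1}$. With probability at least $1-e^{-K}$, we get $|\Pi E_v|^2\le CK\|v\|^2/n^2$ for all $v$. Both constants are absolute. Thus, if $C_1$ is large,

$$
\|N\|\le\tau/4,\qquad|\Pi E_v|^2\le\tau\|v\|^2/4 . \tag{S.4}
$$

Define the matrix $\Xi$ by

$$
u^\top\widetilde Gv=\langle P_u,P_v\rangle+\langle P_u,E_v\rangle+\langle E_u,P_v\rangle+u^\top\Xi v . \tag{S.5}
$$

Its off-diagonal part is $N$. For its diagonal, use the identity

$$
|P^l|^2-\langle P^l,P^{l_1}\rangle-\langle P^l,P^{l_2}\rangle+\langle P^{l_1},P^{l_2}\rangle=\langle P^l-P^{l_1},P^l-P^{l_2}\rangle .
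$$

By Lemma 2, each layer has three others within distance $O(\log n/K)$, and so two besides $k$. By Lemma 3, the right side is $O(\zeta)$. Then (S.1) and (S.2) give $\max_l|\Xi_{ll}|=O(\zeta)=o(\tau)$. Hence $\|\Xi\|\le\tau/2$, and (S.4) and (S.5) imply

$$
\tfrac12|P_v|^2-\tau\|v\|^2\le v^\top\widetilde Gv\le\tfrac32|P_v|^2+\tau\|v\|^2 .
$$

Write $\|v\|_*^2=|P_v|^2+\tau\|v\|^2$. By the definition of $V$,

$$
\|v\|_*^2\le\tfrac72v^\top\widetilde Gv\quad\text{and}\quad|P_v|^2\ge\tfrac23\tau\|v\|^2\qquad(v\in V), \tag{S.6}
$$

$$
|P_v|^2\le6\tau\|v\|^2\qquad(v\perp V). \tag{S.7}
$$

*Step 2: the dimension $d$ of $V$.* Refine $\{J_t\}$ into at most $2/\Delta$ intervals of length at most $\Delta$. Let $V_0$ consist of the vectors in $V$ whose entries sum to zero over the layers in each interval. Then $\dim V_0\ge d-2/\Delta$.

Choose one representative layer in each occupied interval, and let $\bar P^l$ be the probability matrix of the representative of $l$. For $v\in V_0$, we have $P_v=\sum_lv_l(P^l-\bar P^l)$. The sum of $|P_v|^2$ over an orthonormal basis of $V_0$ is therefore at most $\sum_l|P^l-\bar P^l|^2\le KL^2\Delta^2$. By (S.6),

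$$
d\le\frac2\Delta+\frac{3KL^2\Delta^2}{2\tau},\qquad\text{so}\qquad\theta(d+\log n)\lesssim\mathcal E. \tag{S.8}
$$

*Step 3: the noise in the target layer.* The space $\{A_u:u\in V\}$ has dimension at most $d$ and is constructed without layer $k$. Condition on the other layers. By (S.1) and a net, the projection of $E^k$ onto this space has squared norm $O((d+\log n)/n^2)$ with high probability.

Also $|E_u|^2\le(1+\|N\|)\|u\|^2$, so $|A_u|^2\lesssim(1+\tau^{-1})\|u\|_*^2$. Since $\tau\ge\sqrt K/n$, we have $(1+\tau^{-1})/n^2\le\theta$. Now (S.8) gives

$$
|\langle A_u,E^k\rangle|\lesssim\sqrt{\mathcal E}\,\|u\|_*\qquad(u\in V). \tag{S.9}
$$

*Step 4: the weights.* Let $w^*$ be uniform on the layers near $k$ provided by Lemma 2 with radius $\Delta$. Then

$$
|P_{w^*}-P^k|^2+\tau\|w^*\|^2\lesssim\mathcal E .
$$

By (S.7), the projection $w^\circ$ of $w^*$ onto $V$ satisfies the same bound. Put $u=\widehat w-w^\circ\in V$. The space $V$ is invariant under $\widetilde G$, so (2.1) and (S.5) give

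$$
\begin{aligned}
u^\top\widetilde Gu&=\langle A_u,A^k\rangle-u^\top\widetilde Gw^*\\
&=\langle P_u+\Pi E_u,\,P^k-P_{w^*}\rangle-\langle P_u,\Pi E_{w^*}\rangle-u^\top\Xi w^*+\langle A_u,E^k\rangle .
\end{aligned}
$$

Each of the four terms is $O(\sqrt{\mathcal E}\|u\|_*)$, by (S.4), (S.9) and $\|\Xi\|\le\tau/2$. Then (S.6) gives $\|u\|_*^2\lesssim\mathcal E$, and hence

$$
|P_{\widehat w}-P^k|^2+\tau\|\widehat w\|^2\lesssim\mathcal E .
$$

*Step 5: thresholding.* Apply Lemma 1 with $s=K$. Its last term is $K\|\widehat w\|^2/n^2\le\tau\|\widehat w\|^2\lesssim\mathcal E$. Next, $n\tau\ge\sqrt K$ gives $\nu\lesssim\mathcal EK^{-1/2}+n^{-2}$. Since $\mathcal E\gtrsim\max\{K^{-1},n^{-4/3}\}$, it follows that $\nu^{2/3}\lesssim\mathcal E$. Finally, $R\le\sqrt n\le\sqrt K$ gives $R\nu\lesssim\mathcal E+n^{-3/2}\lesssim\mathcal E$. A union bound over $k$ completes the proof. ∎

**Proof of Theorem 3.** For fixed $R$ and $\delta$, Assumption 2 holds when $K\ge n^{1/3}$ and $n$ is large. Theorem 2 covers $K\ge n$, because $\theta/\delta\lesssim\theta^{2/3}$.

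For $n^{1/3}\log n\le K<n$, use (3.1). Its first two terms are $O(\psi)$. The ratios of its last two terms to $\psi$ are $(K\log n/n)^{1/2}$ and $n^{1/2}K^{-3/2}\log^2n$. Both are at most $\sqrt{\log n}$, and both are at most $1$ outside the two stated ranges.

For $K<n^{1/3}\log n$, the error is $O(n^{-2/3})$, and $n^{-2/3}/\psi=\max\{1,(K/n^{1/3})^{1/2}\}\le\sqrt{\log n}$. ∎

### S3. Proof of Theorem 4

**A family of graphons.** Let $0<\epsilon\le1$ and $0<\gamma\le1/(4\pi)$. Put $r=\lceil1/\epsilon\rceil$, $h=\max\{\epsilon,1/K\}$ and $\varphi(x)=\sin(2\pi x)\mathbf 1\{0\le x\le1\}$. For a symmetric $Q\in\{-1,1\}^{r\times r}$, define

$$
f_Q(u,v,y)=\frac12+\gamma\epsilon\,\varphi(y/h)\sum_{a,a'=1}^rQ_{aa'}\,\varphi(ru-a+1)\,\varphi(rv-a'+1).
$$

This function takes values in $[1/4,3/4]$ and is $1$-Lipschitz in each argument. For a triple $e=(\{i,j\},l)$,

$$
X_e:=P^l_{ij}-\tfrac12=\gamma\epsilon\,\sigma_ls_is_jQ_{z_iz_j},
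$$

where $\sigma_l=\varphi(\eta_l/h)$, $s_i=\sin(2\pi r\xi_i)$ and $z_i=\lceil r\xi_i\rceil$. These variables are independent. The $z_i$ are uniform on $[r]$, the $s_i$ and $\sigma_l$ are symmetric, and $\mathbb Es_i^2=1/2$.

Let $\Omega$ be the event that some $|\sigma_k|$ is at least $1/2$ and that $K_1:=\#\{l:\sigma_l\ne0\}\le10Kh$. Since $\mathbb P(|\sigma_k|\ge1/2)=2h/3$ and $Kh\ge1$, Markov's inequality gives $\mathbb P(\Omega)\ge1-e^{-2/3}-1/10>1/3$.

**The cumulant bound.** We use Theorem 2.7 and Section 2.5 of Schramm and Wein (2022), in the following form. Suppose binary observations are conditionally independent given their random means $(P_e)$, which lie in $[1/4,3/4]$. If $x$ is a function of the means, then every polynomial $g$ of degree at most $D$ in the observations satisfies

$$
\mathbb E(g-x)^2\ge\mathbb Ex^2-\sum_{\#\alpha\le D}16^{\#\alpha}\kappa_\alpha^2 . \tag{S.10}
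$$

Here $\alpha$ ranges over sets of indices, and $\kappa_\alpha$ is the joint cumulant of $x$ and $(P_e)_{e\in\alpha}$.

Take $\epsilon=\psi^{1/2}$ and $x=X_{e_0}$, where $e_0=(\{1,2\},k)$. The layer $k$ is specified below, after a conditioning that involves only $\eta$ and $Q$. Then $\kappa_\emptyset=\mathbb Ex=0$.

For nonempty $\alpha$, consider the list of $q=\#\alpha+1$ triples formed by $e_0$ and $\alpha$. Suppose it involves $v$ nodes and $t$ layers. By shift invariance of cumulants,

$$
\kappa_\alpha=\sum_\pi(-1)^{\#\pi-1}(\#\pi-1)!\prod_{B\in\pi}\mathbb E\prod_{e\in B}X_e , \tag{S.11}
$$

where $\pi$ runs over the partitions of the list. The absolute values of the coefficients sum to at most $q^q$. Changing the sign of one $s_i$ preserves the law. So $\kappa_\alpha=0$ unless every node occurs an even number of times, and we may assume $v\le q$.

We show in each of two cases that

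$$
\mathbb Ex^2\ge\gamma^2\epsilon^2/16,\qquad\sum_{\#\alpha=q-1}\kappa_\alpha^2\le(20q^5\gamma^2)^q\epsilon^2 . \tag{S.12}
$$

In Case 2, the second inequality holds on average over $Q$.

**Case 1: $K\ge n$.** Here $n^2K\epsilon^6=1$, $K\epsilon^2\ge1$ and $h=\epsilon$. Take $Q\equiv1$. The signal is then a rank-one tensor, as in tensor PCA (Richard and Montanari, 2014), supported on a small hidden set of layers. Hidden layer signs also cause the hardness in Lei, Zhang and Zhu (2024).

Condition on the event that $k$ is the first index with $\eta_k\le h$. As $k$ varies, these events are disjoint and have total probability at least $1-e^{-1}$. Conditionally, the $\sigma_l$ are still independent and symmetric. Also $\mathbb E\sigma_k^2=1/2$, and $\mathbb P(\sigma_l\ne0)\le\epsilon$ for $l\ne k$.

Thus $\mathbb Ex^2=\gamma^2\epsilon^2/8$. Symmetry of the $\sigma_l$ lets us assume $t\le q/2$, and (S.11) gives $|\kappa_\alpha|\le q^q(\gamma\epsilon)^q\epsilon^{t-1}$. There are at most $n^{v-2}K^{t-1}q^{3(q-1)}$ sets $\alpha$ with given $(q,v,t)$. Summing over at most $q^2$ pairs $(v,t)$,

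$$
\sum_{\#\alpha=q-1}\kappa_\alpha^2\le q^{5q}(\gamma\epsilon)^{2q}n^{q-2}(K\epsilon^2)^{q/2-1}=q^{5q}\gamma^{2q}\epsilon^4 .
$$

**Case 2: $K<n$.** Here $n\epsilon^3Kh=1$ and $n\epsilon^2\ge1$. Let the entries of $Q$ on and above the diagonal be independent uniform signs. Condition on $Q$ and on $\eta\in\Omega$, and let $k$ be the first index with $|\sigma_k|\ge1/2$. Then $\mathbb Ex^2\ge\gamma^2\epsilon^2/16$.

A nonzero cumulant can involve only the $K_1$ layers with $\sigma_l\ne0$. Moreover, the multigraph formed by its $q$ node pairs must be connected, since variables on disjoint node sets are now independent.

The product indexed by $\pi$ in (S.11) has absolute value at most $(\gamma\epsilon)^q|Y_\pi|$, where

$$
Y_\pi=\prod_{B\in\pi}\mathbb E_z\prod_{(\{i,j\},l)\in B}Q_{z_iz_j}.
$$

We claim that

$$
\mathbb E_QY_\pi^2\le(2q)^q\epsilon^{2v-q-2}. \tag{S.13}
$$

Take two copies of the multigraph. Assign an independent uniform label $z(i,B,c)\in[r]$ to each node $i$, block $B$ and copy $c\in\{1,2\}$. Each edge uses the labels of its own block and copy. Then $\mathbb E_QY_\pi^2$ is the probability that every unordered pair of labels occurs an even number of times among the $2q$ edges.

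On this event, the edges can be matched in pairs so that matched endpoints have equal labels. There are at most $(2q-1)!!\,2^q\le(2q)^q$ choices of the matching and of the correspondence between endpoints. Each choice imposes a linear system of equalities, which holds with probability $r^{-\varrho}$, where $\varrho$ is its rank.

Identifying the variables $z(i,B,c)$ across $B$ cannot increase the rank. After this identification, the rank is $2v-v'$, where $v'$ is the number of vertices of the graph obtained by gluing matched edges. That graph has at most $q$ edges and at most two components, so $v'\le q+2$. Hence $\varrho\ge2v-q-2$. Since $1/r\le\epsilon\le1$, this proves (S.13).

Minkowski's inequality now gives $\mathbb E_Q\kappa_\alpha^2\le2^qq^{3q}(\gamma\epsilon)^{2q}\epsilon^{2v-q-2}$. There are at most $n^{v-2}(q^2K_1)^{q-1}$ relevant sets $\alpha$ with given $(q,v)$. Since $n\epsilon^2\ge1$, the product of these two bounds is largest at $v=q$. Summing over $v$,

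$$
\sum_{\#\alpha=q-1}\mathbb E_Q\kappa_\alpha^2\le2^qq^{5q}\gamma^{2q}(n\epsilon^3K_1)^{q-1}\frac\epsilon n\le(20q^5\gamma^2)^q\epsilon^2 .
$$

**Completion.** Take $\gamma^2=c_0(D+1)^{-5}$ with a small absolute constant $c_0$. By (S.12), the sum in (S.10), averaged over $Q$ in Case 2, is at most

$$
\gamma^2\epsilon^2\sum_{q\ge2}320q^5(320c_0)^{q-1}\le\gamma^2\epsilon^2/32 .
$$

So the smallest conditional risk of a degree-$D$ estimate of $P^k_{12}$ is at least $\gamma^2\epsilon^2/32$. The same holds for every off-diagonal entry of layer $k$. The conditioning events have total probability at least $1/3$, so $\mathbb E\,\ell(\widehat P)\ge\gamma^2\epsilon^2/192$.

In Case 2 we minimized over polynomials for each $Q$ before averaging. The bound therefore holds for all estimators at one fixed $Q$. ∎

### S4. Proof of Theorem 5

**Lower bound.** First take $f(u,v,y)=y$. Estimating an entry of layer $k$ means estimating a uniformly distributed success probability from $\binom n2$ trials. The Bayes risk is $1/\{6\binom n2+12\}\gtrsim n^{-2}$.

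It remains to prove the bound $\epsilon^2=\min\{n^{-1},(n^2K)^{-2/5}\}$ when $\epsilon\ge1/n$. Use the graphons $f_Q$ of Section S3 with this $\epsilon$ and uniform $Q$. Note that $n^2\epsilon^4Kh=1$.

Condition on $\eta\in\Omega$ and choose $k$ with $|\sigma_k|\ge1/2$. Reveal $\xi$ and all of $Q$ except the sign $Q_{z_1z_2}$. Given $\xi_1$ and $\xi_2$, the expected number of node pairs with labels $\{z_1,z_2\}$ is at most $(1+n/r)^2\le4n^2\epsilon^2$. The Kullback–Leibler divergence between the two possible laws of the data therefore has conditional mean at most

$$
C\gamma^2\epsilon^2\cdot n^2\epsilon^2\cdot Kh=C\gamma^2 .
$$

For a small constant $\gamma$, Pinsker's and Jensen's inequalities show that their total variation distance $\mathrm{TV}$ has conditional mean at most $1/2$. The Bayes risk for $P^k_{12}$ is thus at least

$$
\mathbb E\{\gamma^2\epsilon^2\sigma_k^2s_1^2s_2^2(1-\mathrm{TV})\}\ge\gamma^2\epsilon^2/32 .
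$$

Since $\mathbb P(\Omega)>1/3$, the lower bound follows.

**Upper bound.** We start from a class of block matrices, as in Gao, Lu and Zhou (2015), and shrink it repeatedly using fresh layers. Put $\epsilon=\phi^{1/2}$. Then

$$
n^{-2}\le\epsilon^2\le2/n,\qquad n^2\epsilon^4\max\{1,K\epsilon\}\ge1. \tag{S.14}
$$

Let $\mathcal C_0$ consist of the symmetric block matrices with at most $\lceil2/\epsilon\rceil$ node classes and values in $\{0,1/n,\dots,1\}$, with the diagonal set to zero. Then $\log\#\mathcal C_0\lesssim\epsilon^{-2}\log n$, and $\operatorname{dist}(P^k,\mathcal C_0)\lesssim\epsilon$ for every $k$.

Fix $k$. For a set $S$ of layers, let $\bar A_S$, $\bar P_S$ and $\bar E_S$ denote averages over $S$. Let $\mathcal C$ be a finite class constructed without the layers in $S$. Let $\widehat B$ and $B^*$ be its nearest points to $\bar A_S$ and $\bar P_S$, respectively. Then

$$
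|\widehat B-\bar P_S|^2-|B^*-\bar P_S|^2\le2\langle\bar E_S,\widehat B-B^*\rangle .
$$

Bound the right side by (S.1) and a union bound over $\mathcal C$, and use $|\widehat B-B^*|\le|\widehat B-\bar P_S|+|B^*-\bar P_S|$. With high probability,

$$
|\widehat B-P^k|\le\operatorname{dist}(P^k,\mathcal C)+2|\bar P_S-P^k|+C\Big(\frac{\log\#\mathcal C+\log n}{n^2\,\#S}\Big)^{1/2}. \tag{S.15}
$$

If $K\epsilon\le\log^3n$, take $S=\{k\}$ and $\mathcal C=\mathcal C_0$. By (S.14) and (S.15), the squared error is $O(\epsilon^2\log^4n)$.

Otherwise, split $[K]\setminus\{k\}$ into $p=\lceil\log_2K\rceil$ batches, each of size at least $K/(2p)$. Let $\{k\}$ be batch $p+1$. Put

$$
m=\lfloor K\epsilon/(4p)\rfloor\gtrsim\log^2n,\qquad m_j=\lceil2^{1-j}m\rceil .
$$

Then $m_{p+1}=1$ and $m_{j-1}\le2m_j$. For $j=1,\dots,p+1$, form $\mathcal C_j$ by taking a nearest point in $\mathcal C_{j-1}$ to $\bar A_S$ for every subset $S$ of batch $j$ of size $m_j$. Thus $\log\#\mathcal C_j\le m_j\log K$. The class $\mathcal C_{p+1}$ has one element, which is our estimate of $P^k$.

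By the binomial bound in Lemma 2, with high probability each batch $j$ contains $m_j$ layers within distance $L\epsilon$ of layer $k$. These sets depend only on the latent positions, so (S.15) applies to them.

For $j=1$, the last term of (S.15) is $O(\epsilon\log n)$ by (S.14). For $j\ge2$, it is $O(\sqrt{\log n}/n)$, because $m_{j-1}\le2m_j$. Adding the increments gives

$$
\operatorname{dist}(P^k,\mathcal C_{p+1})\lesssim p\epsilon+\epsilon\log n+p\sqrt{\log n}/n\lesssim\epsilon\log^{3/2}n .
$$

In both cases, take a union bound over $k$ with total failure probability at most $n^{-2}\le\phi$. Since the loss is at most $1$, the bound in expectation follows. ∎

## References

Agarwal, A., Shah, D., Shen, D. and Song, D. (2021). On robustness of principal component regression. *J. Amer. Statist. Assoc.* **116**.

Balasubramanian, K. (2021). Nonparametric modeling of higher-order interactions via hypergraphons. *J. Mach. Learn. Res.* **22**.

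Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* **48**.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* **39**.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* **57**.

Chandna, S. and Maugis, P.-A. (2020). Nonparametric regression for multiple heterogeneous networks. arXiv:2001.04938.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* **43**.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* **43**.

Guo, D., Li, D., Wang, J. and Zhou, W.-X. (2026). Connection probabilities estimation in multi-layer networks via iterative neighborhood smoothing. arXiv:2602.21490.

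He, Y., Huang, Z., Jing, B. and Li, D. (2026). Joint estimation of edge probabilities for multi-layer networks via neighborhood smoothing. arXiv:2601.20219.

Lee, C. and Wang, M. (2023). Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043.

Lee, J., Li, T. and Rothman, A. J. (2026). Nonparametric estimation of time-varying network connections by multi-stage smoothing. arXiv:2605.06862.

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* **52**.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* **52**.

Pensky, M. (2019). Dynamic network models and graphon estimation. *Ann. Statist.* **47**.

Qin, Y., Yu, L. and Li, Y. (2021). Iterative connecting probability estimation for networks. *Adv. Neural Inf. Process. Syst.* **34**.

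Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Adv. Neural Inf. Process. Syst.* **27**.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50**.

Song, Y. and Olhede, S. C. (2026). Joint estimation of sparse multilayer networks via graph limits. arXiv:2608.14536.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *Proc. 35th Int. Conf. Machine Learning*.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* **104**.
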